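# G-Normal Approximation in Channel Coding: Second-Order Limits of Regular Uncertain-Distribution Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-alphabet channels whose noise is IID under a sublinear expectation, with deterministic codes and the maximum error probability criterion. Let $C$ be the max–min mutual information. We assume that the optimal input is unique, that the largest dispersion of a worst transition matrix is positive, that the optimal input has full support unless all these dispersions coincide, and that the zero-error capacity within its type exceeds $C$. Every binary-input channel with $0<C<\log 2$ satisfies these conditions. We prove that the least error probability of a code with $e^{nC+t\sqrt n}$ words converges to the upper distribution function of Peng's G-normal distribution. Its variance interval is the range of the dispersions of the worst matrices. Under the same conditions, we prove that the corresponding arbitrarily varying and compound channels obey an ordinary normal approximation. The sublinear model therefore differs from both at order $\sqrt n$ exactly when the variance interval is not a point.

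## I. Introduction

### A. Motivation

Lang, Yang, Zhang and Ma [1] proposed an information theory based on Peng's sublinear expectation [2]. For uncertain-distribution channels under the maximum error probability criterion, they bound the coding rate by the capacity of the *best* matrix in the uncertainty family. Two questions remain. What is the exact coding limit? And does it distinguish their model from compound channels and arbitrarily varying channels (AVCs)? They argue for such a distinction on conceptual grounds [1, Sec. V-C].

Peng's independence allows the law of each noise symbol to depend on the earlier ones. Its characteristic effect appears in the central limit theorem, where the G-normal distribution replaces the normal distribution. This suggests looking for the distinction in the second-order coding rate. We show that it is there, and compute it for the regular channels defined in Section III.

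### B. Related Work in Information Theory

The normal approximation for a discrete memoryless channel is due to Strassen [3]; see also [4], [5]. Polyanskiy [6] treated compound channels. Kosut and Kliewer [7] treated AVCs under average error, where the state sequence depends on neither the message nor the outputs.

Maximum error with deterministic codes is harder, because the channel may be chosen for the particular codeword. The problem contains Shannon's zero-error problem [8]. Ahlswede [9] found the capacity when different inputs have disjoint convex sets of output laws. Csiszár and Körner [10] extended his theorem and introduced the capacity of a graph within a type. We know of no general second-order theorem in this setting, even for the classical AVC.

Adaptive adversaries have been studied at first order, in hypothesis testing [11] and in channel coding [12]. Detection in G-normal noise is studied in [13].

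The closest second-order work is by Wagner, Shende and Altuğ [14]. They showed that an encoder with feedback can gain by switching between "timid" and "bold" input distributions. Our converse gives this idea to the channel. Our code uses familiar ingredients: random permutations [15], backward decoding [16], and list decoding followed by disambiguation, as in coding against causal adversaries [17].

### C. Novel Contributions

The results are for finite alphabets and the maximum error probability criterion.

1. For regular uncertain-distribution channels, we prove that the optimal error probability at rate $C+t/\sqrt n$ has a G-normal limit. Deterministic codes attain it, and a secret key does not improve it.
2. Under the same assumptions, we determine the second-order rate of deterministic codes for the classical AVC and the corresponding compound channel.
3. For regular channels, we characterize when the sublinear and classical models differ at second order. This requires two worst matrices with different dispersions. If the worst matrix is unique, all three models obey the same normal approximation.
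4. We show that every binary-input channel with $0<C<\log2$ is regular.

Peng's central limit theorem does not suffice for these results. Applied directly to the information density, it can give the wrong variance interval (Section V-C). Moreover, one fixed code must withstand every adaptive choice of the channel for every message.

### D. Organization

Section II recalls sublinear expectations, and Section III sets up the model. Section IV states the results. Section V gives examples, and Section VI concludes. The proofs are in Appendices A–D.

## II. Basic Notions of Nonlinear Expectation Theory

Logarithms are natural, and $\Phi$ is the standard normal distribution function. We write $w(f)=\sum_yw(y)f(y)$, omitting terms with $w(y)=0$.

A sublinear expectation on a finite set has the form $\mathbb E[f]=\max_w w(f)$, where $w$ ranges over a compact convex set of distributions. Its upper probability is $V(A)=\mathbb E[I_A]$. Identically distributed variables $Z_1,Z_2,\dots$ are *IID* if, for all $i$ and $f$,

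$$\mathbb E[f(Z_1,\dots,Z_i)]=\mathbb E\big[\mathbb E[f(z,Z_i)]_{z=(Z_1,\dots,Z_{i-1})}\big].\tag{1}$$

For $0<a\le b$, a G-normal variable $\xi\sim N(0,[a^2,b^2])$ has the upper distribution function [18]

$$V(\xi\le t)=F_{a,b}(t):=\begin{cases}\dfrac{2b}{a+b}\,\Phi(t/b),&t\le0,\\[2mm]1-\dfrac{2a}{a+b}\,\Phi(-t/a),&t>0.\end{cases}\tag{2}$$

For $a=0<b$, the second line is read as $1$. The function is jointly continuous in $(a,b,t)$, and strictly increasing in $t$ while it is below $1$. Our proofs use only this explicit formula.

## III. Establishment of the Channel Model

**Definition 1.** An *uncertain-distribution channel* has finite alphabets $\mathcal X,\mathcal Y$ and a nonempty compact convex set $\mathcal W_x$ of distributions on $\mathcal Y$ for each $x\in\mathcal X$. A law $\mu$ on $\mathcal Y^n$ is *admissible* for the input $x^n$ if

$$\mu(y^n)=\prod_{i=1}^n w_i(y_i\mid y^{i-1}),\qquad w_i(\cdot\mid y^{i-1})\in\mathcal W_{x_i}.$$

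We write $V_{x^n}(A)$ for the maximum of $\mu(A)$ over admissible laws.

Suppose $Y_i=g(x_i,Z_i)$ with IID noise, and let $\mathcal W_x$ be the closed convex hull of the laws of $g(x,Z_1)$. Backward induction in (1) shows that $V_{x^n}$ is exactly the upper probability of the output.

**Definition 2.** A code is a pair of maps $\varphi:\{1,\dots,M\}\to\mathcal X^n$ and $\psi:\mathcal Y^n\to\{1,\dots,M\}$. Its maximum error probability is

$$\max_m V_{\varphi(m)}\big(\psi(Y^n)\ne m\big).$$

Let $\varepsilon^*(n,M)$ be the least such error, and $M^*(n,\epsilon)$ the largest code size with error at most $\epsilon$.

A *keyed code* is a random code known to both terminals. The admissible law may then depend on the message and the transmitted word, but not otherwise on the key.

Let $\mathcal W=\prod_x\mathcal W_x$ be the set of matrices with rows $W_x\in\mathcal W_x$. Two classical models arise by restricting the admissible laws.

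- Allowing only product laws gives the AVC. Its largest code size is $M_{\rm av}(n,\epsilon)$.
- Allowing only $\prod_iW(y_i|x_i)$, for a single $W\in\mathcal W$, gives the compound channel. Its largest code size is $M_{\rm cp}(n,\epsilon)$.

Clearly $M^*\le M_{\rm av}\le M_{\rm cp}$.

*Remark 1.* The definition of a memoryless channel in [1] keeps one matrix throughout the block. Read literally, it describes a compound channel. Definition 1 instead applies the IID notion of [1] to the noise. Our theorems cover both readings for the family $\mathcal W$.

**Definition 3.** Put

$$\underline I(P)=\min_{W\in\mathcal W}I(P,W),\qquad C=\max_P\underline I(P).$$

Let $P$ be a maximizer, with support $\mathcal X_P$. The *worst matrices* form the set $\mathcal W^*=\{W\in\mathcal W:I(P,W)=C\}$. Define the dispersion

$$U(P,W)=\sum_xP(x)\operatorname{Var}_{Y\sim W_x}\Big[\log\frac{W(Y|x)}{PW(Y)}\Big],$$

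and set

$$\underline\sigma^2=\min_{W\in\mathcal W^*}U(P,W),\qquad \overline\sigma^2=\max_{W\in\mathcal W^*}U(P,W).$$

**Definition 4.** Letters $x,x'$ are *separated* if $\mathcal W_x\cap\mathcal W_{x'}=\emptyset$. Two words are separated if their letters are separated at some position. Let $\alpha_k(\eta)$ be the largest number of pairwise separated words of length $k$ whose types are within $\eta$ of $P$ in every coordinate. The *zero-error capacity within the type* $P$ [10] is

$$C_0(P)=\lim_{\eta\downarrow0}\limsup_{k\to\infty}\frac1k\log\alpha_k(\eta).$$

If all distinct letters are separated, then $C_0(P)=H(P)$.

*Assumptions.* The channel is *regular* if the following hold.

- **(A1)** The maximizer $P$ is unique, and $\overline\sigma>0$.
- **(A2)** Either $\mathcal X_P=\mathcal X$ or $\underline\sigma=\overline\sigma$.
- **(A3)** $C_0(P)>C$.

Zero transition probabilities and $\underline\sigma=0$ are allowed. Note that $\overline\sigma>0$ implies $C>0$.

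## IV. Main Results

### A. Channel Coding under Sublinear Expectation

**Theorem 1.** For a regular channel and every real $t$,

$$\lim_{n\to\infty}\varepsilon^*\big(n,\lceil e^{nC+t\sqrt n}\rceil\big)=F_{\underline\sigma,\overline\sigma}(t).\tag{3}$$

Consequently, for every $\epsilon\in(0,1)$,

$$\log M^*(n,\epsilon)=nC+\sqrt n\,F^{-1}_{\underline\sigma,\overline\sigma}(\epsilon)+o(\sqrt n).\tag{4}$$

Both statements hold for keyed codes under (A1) and (A2) alone.

*Proof:* See Appendices C and D. ∎

For $\epsilon\le1/2$, the expansion reads

$$\log M^*(n,\epsilon)=nC+\sqrt n\,\overline\sigma\,\Phi^{-1}\Big(\epsilon\,\frac{\underline\sigma+\overline\sigma}{2\overline\sigma}\Big)+o(\sqrt n).$$

Thus lowering the *smallest* dispersion makes the channel worse. The channel can use high variance to push the accumulated information below the decoding threshold, and then low variance to keep it there.

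*Remark 2.* For $\epsilon<1/2$ and a unique maximizer $P$, condition (A3) is necessary for (4), except possibly in the case of equality. Two words that are not separated have a common admissible law, so the codewords must be pairwise separated. If the rate tends to $C$, the constant-composition strong converse [19] forces the type of a largest constant-type subcode to tend to $P$. Hence $C_0(P)\ge C$; compare [10].

### B. Comparison with Classical Channel Models

**Theorem 2.** For a regular channel and every $\epsilon\in(0,1)$, both $\log M_{\rm av}(n,\epsilon)$ and $\log M_{\rm cp}(n,\epsilon)$ equal

$$nC+\sqrt n\min_{\underline\sigma\le\sigma\le\overline\sigma}\sigma\,\Phi^{-1}(\epsilon)+o(\sqrt n).\tag{5}$$

*Proof:* See Appendices C and D. ∎

**Corollary 1.** For a regular channel and every $\epsilon\in(0,1)$,

$$\lim_{n\to\infty}\frac{\log M_{\rm av}(n,\epsilon)-\log M^*(n,\epsilon)}{\sqrt n}$$

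is zero if $\underline\sigma=\overline\sigma$, and strictly positive otherwise.

*Proof:* Let $t$ be the coefficient of $\sqrt n$ in (5), and let $F=F_{\underline\sigma,\overline\sigma}$. By (2),

$$F(t)=\frac{2\overline\sigma}{\underline\sigma+\overline\sigma}\,\epsilon\quad(\epsilon\le\tfrac12),\qquad 1-F(t)=\frac{2\underline\sigma}{\underline\sigma+\overline\sigma}(1-\epsilon)\quad(\epsilon>\tfrac12).$$

So $F(t)\ge\epsilon$, with equality exactly when $\underline\sigma=\overline\sigma$. ∎

**Corollary 2.** Every binary-input channel with $0<C<\log2$ is regular, so (3)–(5) hold for it.

*Proof:* See Appendix A. ∎

## V. Application Examples

We use a standard inequality. Let $P$ be any input distribution, and let $r\ge0$ satisfy $\sum_xP(x)r(x,y)\le1$ for every $y$. Then

$$\sum_{x,y}P(x)W(y|x)\log r(x,y)\le I(P,W).\tag{6}$$

Equality holds exactly when $W(y|x)=PW(y)r(x,y)$ for all $y$ and all $x$ in the support of $P$. This is the nonnegativity of the divergence from the posterior of $X$ given $y$ to $P(\cdot)r(\cdot,y)$.

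### A. Uncertain-Distribution Binary Symmetric Channels

Let $Y_i=x_i\oplus Z_i$, with crossover probability in $[p_0,p_1]$ and $0<p_1<1/2$. Apply (6) with $P$ uniform and $r$ twice the matrix of crossover probability $p_1$. It shows that this matrix is the only worst matrix. With $h$ the binary entropy, Theorem 1 gives

$$\log M^*(n,\epsilon)=n(\log2-h(p_1))+\sqrt{np_1(1-p_1)}\,\log\frac{1-p_1}{p_1}\;\Phi^{-1}(\epsilon)+o(\sqrt n).$$

The upper bound on the rate in [1] is $\log2-h(p_0)$.

### B. Fading with Uncertain Variance

Let $\mathcal X=\{0,1\}^k$, and let the receiver see the first $Z_i$ bits of $x_i$. The law of $Z_i$ ranges over a compact convex set of distributions on $\{0,\dots,k\}$, each giving positive mass to $k$. Suppose the least mean is $d<k$.

Apply (6) with $P$ uniform and $r(x,y)=2^{|y|}$ when $y$ is a prefix of $x$, and $r(x,y)=0$ otherwise. This gives $I(P,W)\ge d\log2$. Equality forces every row to use a law of mean $d$, and the information density to equal $Z\log 2$.

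Conversely, if all rows use the same law $\nu$ of mean $d$, the mutual information for any input is

$$\sum_j\nu(j)H(\text{first $j$ bits of }X)\le d\log2,$$

with equality exactly for the uniform input. All distinct letters are separated. The channel is therefore regular, with $C=d$ bits. In bit units, $[\underline\sigma^2,\overline\sigma^2]$ is the range of $\operatorname{Var}Z$ over the laws of mean $d$.

For instance, take $k=2$ and $\nu=(\theta/2,1-\theta,\theta/2)$ with $\theta\in[1/9,1]$. Then $C=1$ bit, $\underline\sigma=1/3$ and $\overline\sigma=1$. The second-order coefficients, in bits, are:

| $\epsilon$ | Compound channel and AVC | Sublinear channel |
|---|---|---|
| $0.5$ | $0$ | $\Phi^{-1}(1/3)\approx-0.431$ |
| $0.01$ | $\Phi^{-1}(0.01)\approx-2.326$ | $\Phi^{-1}(1/150)\approx-2.475$ |

### C. Distinction Between Two Variance Intervals

Let $W^\circ$ be a positive $2\times3$ matrix with three distinct likelihood ratios. Let $P$ be its optimal input, $C$ its capacity and $\imath_x(y)$ its information density. Take $\mathcal W_1=\{W^\circ_1\}$. Let $\mathcal W_0$ be a short segment through $W^\circ_0$ on which $w(\imath_0)=C$.

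The information density has a certain mean. Its variance is uncertain, because a law on three points is determined by its first two moments. Nevertheless, the equality condition in (6), applied to row $1$, forces $PW=PW^\circ$ and hence $W=W^\circ$. So $\underline\sigma=\overline\sigma$, and the coding limit is normal.

Here the channel cannot change its variance over a long stretch without giving the receiver extra information. The decoder in Appendix C collects that information block by block.

## VI. Conclusion

For regular finite channels, the G-normal distribution governs the optimal maximum error probability near capacity under Peng's independence. The classical models built from the same matrices obey a normal approximation. This gives an exact operational criterion for the distinction proposed in [1]. We have not treated nonregular channels, such as those with several optimal inputs or with $C_0(P)=C$, nor the minimum error probability criterion.

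## Appendix A. The Worst Matrices

**Lemma 1.** Let $P$ maximize $\underline I$. There is $r\ge0$ on $\mathcal X_P\times\mathcal Y$, with $\sum_xP(x)r(x,y)=1$ for all $y$, such that $\imath_x=\log r(x,\cdot)$ has the following properties.

1. $w(\imath_x)\ge C$ for all $x\in\mathcal X_P$ and $w\in\mathcal W_x$. In particular, $\imath_x$ is finite at every output that is possible for $x$.
2. Every $W\in\mathcal W^*$ satisfies $W_x(\imath_x)=C$ for $x\in\mathcal X_P$, and $U(P,W)=\sum_xP(x)W_x(\imath_x^2)-C^2$.

Moreover, under (A2), for every $\sigma\in[\underline\sigma,\overline\sigma]$ there is $W^\sigma\in\mathcal W^*$ with

$$U(P,W^\sigma)=\sigma^2,\qquad D(W^\sigma_x\|PW^\sigma)\le C\quad\text{for all }x\in\mathcal X.\tag{7}$$

*Proof:* Denote the left side of (6) by $g(r,W)$. First restrict $r$ to the compact convex set where $r\ge\delta$ and $\sum_xP(x)r(x,y)=1$. There $g$ is continuous, concave in $r$ and linear in $W$.

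For a given $W$, let $r_W=W/PW$, with $r_W=1$ where $PW(y)=0$. The choice $r=(1-\delta)r_W+\delta$ gives $g(r,W)\ge C+\log(1-\delta)$. By the minimax theorem, a single $r_\delta$ achieves this bound for all $W$. A limit point $r$ as $\delta\downarrow0$ satisfies $g(r,W)\ge C$ for all $W$.

Put $c_x=\inf_{w\in\mathcal W_x}w(\imath_x)$. Rows can be chosen independently and $\imath_x$ is bounded above, so $\sum_xP(x)c_x\ge C$. For $W\in\mathcal W^*$,

$$C=I(P,W)\ge g(r,W)\ge\sum_xP(x)c_x\ge C.$$

Equality holds throughout. Hence, for $x\in\mathcal X_P$,

$$W(y|x)=PW(y)r(x,y),\qquad D(W_x\|PW)=W_x(\imath_x)=c_x.$$

The minimax theorem for $I$ also gives $W^\circ\in\mathcal W$ with Shannon capacity $C$. Then $W^\circ\in\mathcal W^*$, and $P$ achieves its capacity. The Kuhn–Tucker conditions give $D(W^\circ_x\|PW^\circ)\le C$ for all $x$, with equality on $\mathcal X_P$. Thus $c_x=C$, which proves 1 and 2.

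By 2, $U(P,\cdot)$ is affine and continuous on the compact convex set $\mathcal W^*$. Its range is therefore $[\underline\sigma^2,\overline\sigma^2]$. If $\mathcal X_P=\mathcal X$, every worst matrix satisfies the inequality in (7). If $\underline\sigma=\overline\sigma$, use $W^\circ$. ∎

*Proof of Corollary 2:* Since $C>0$, the two letters are separated, and the matrix $W^\circ$ above has distinct rows. Thus $I(\cdot,W^\circ)$ is strictly concave. Every maximizer of $\underline I$ maximizes this function, so $P$ is unique. It has full support because $C>0$.

Since $C<\log2$, some output $y$ is possible under both rows of $W^\circ$. Hence $C=I(P,W^\circ)<H(P)=C_0(P)$. Finally, $U(P,W^\circ)=0$ would give $W^\circ(y|x)=e^CPW^\circ(y)$ for both $x$. Averaging over $P$ would then give $C=0$. ∎

## Appendix B. A Martingale Limit Theorem

We follow Peng's method of proving the central limit theorem through the G-heat equation [2]. The switching rule is the adversarial counterpart of that in [14].

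**Lemma 2.** For each $n$, let $\ell_1+\dots+\ell_B=n$ with $\max_j\ell_j=o(n)$. Let $N_1,\dots,N_B$ be martingale differences for a filtration $(\mathcal G_j)$, with $E[|N_j|^3\mid\mathcal G_{j-1}]=O(\ell_j^{3/2})$ uniformly. Put

$$S_j=\frac{N_1+\dots+N_j}{\sqrt n},\qquad v_j=\frac{E[N_j^2\mid\mathcal G_{j-1}]}{\ell_j}.$$

Let $0\le a\le b$, $b>0$ and $\eta_n\to0$.

1. If $a^2-\eta_n\le v_j\le b^2+\eta_n$ for all $j$, then $\limsup_n\Pr(S_B\le t)\le F_{a,b}(t)$ for every $t$.
2. Let $a>0$ and fix $t$. Suppose $|v_j-b^2|\le\eta_n$ when $S_{j-1}\ge t$, and $|v_j-a^2|\le\eta_n$ otherwise. Then $\liminf_n\Pr(S_B\le t')\ge F_{a,b}(t)$ for every $t'>t$.

*Proof:* First let $a>0$ and $F=F_{a,b}$. By (2), $F$ is twice continuously differentiable and $F''$ is Lipschitz. Also,

$$\max_{a^2\le v\le b^2}vF''(\zeta)=-\zeta F'(\zeta),$$

with the maximum at $b^2$ for $\zeta\le0$ and at $a^2$ for $\zeta>0$. Hence $u(\tau,s)=F((t-s)/\sqrt\tau)$ satisfies

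$$\partial_\tau u=\tfrac12\max_{a^2\le v\le b^2}v\,\partial_s^2u,$$

with the maximum at $b^2$ for $s\ge t$ and at $a^2$ for $s<t$.

Fix $\delta>0$. For $\delta\le\tau\le1+\delta$, both $\partial_\tau u$ and $\partial_s^2u$ are bounded and Lipschitz. Put $\lambda_j=\ell_j/n$ and $\tau_j=1+\delta-\sum_{i\le j}\lambda_i$. Taylor's formula gives

$$E[u(\tau_j,S_j)\mid\mathcal G_{j-1}]-u(\tau_{j-1},S_{j-1})=\lambda_j\big(\tfrac12v_j\partial_s^2u-\partial_\tau u\big)(\tau_j,S_{j-1})+O(\lambda_j^{3/2}).$$

The first term on the right is at most $O(\lambda_j\eta_n)$ in case 1. In case 2, its absolute value has this bound. Summing over $j$ gives

$$E\,F\Big(\frac{t-S_B}{\sqrt\delta}\Big)\le F\Big(\frac t{\sqrt{1+\delta}}\Big)+o(1),\tag{8}$$

with equality in case 2.

For 1, use (8) with $t'>t$ in place of $t$. Its left side is at least $F((t'-t)/\sqrt\delta)\Pr(S_B\le t)$. Let $n\to\infty$, then $\delta\downarrow0$, then $t'\downarrow t$.

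For 2, the left side of (8) is at most $\Pr(S_B\le t')+F((t-t')/\sqrt\delta)$. Let $n\to\infty$, then $\delta\downarrow0$.

For 1 with $a=0$, add an independent centered normal variable of variance $\rho^2\ell_j$ to each $N_j$. The case already proved gives

$$\limsup_n\Pr(S_B\le t)\le F_{\rho,\sqrt{b^2+\rho^2}}(t+\sqrt\rho)+\Phi(-1/\sqrt\rho).$$

Let $\rho\downarrow0$. ∎

## Appendix C. Proof of Achievability in Theorems 1 and 2

Throughout, $n$ is large. Cut the last $\lceil n^{3/4}\rceil$ positions into consecutive blocks of lengths between $n^{1/3}$ and $2n^{1/3}$. Cut the earlier positions into blocks of lengths between $n^{2/3}$ and $2n^{2/3}$. Denote the lengths, in time order, by $\ell_1,\dots,\ell_B$. Then $B=O(n^{5/12})$.

Choose types $P_j$ of denominator $\ell_j$, supported on $\mathcal X_P$, with $|P_j(x)-P(x)|\le1/\ell_j$. Let $\mathcal T$ be the set of words whose $j$th block has type $P_j$ for every $j$. Given an input word and an output word, let $J_j$ be $\ell_j$ times the mutual information of their joint type in block $j$.

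### 1. The information in a block

**Lemma 3.** Let $x^n\in\mathcal T$, and let $Y^n$ have an admissible law. On an enlarged probability space, there are martingale differences $N_j$ satisfying the hypotheses of Lemma 2(1) with $(a,b)=(\underline\sigma,\overline\sigma)$, and

$$E[e^{\theta N_j}\mid\mathcal G_{j-1}]\le e^{K\theta^2\ell_j}\qquad(\theta\in\mathbb R).\tag{9}$$

With probability $1-o(1)$,

$$J_j\ge\ell_jC+N_j-K\qquad\text{for all }j.\tag{10}$$

The constant $K$, the sequence $\eta_n$ and the $o(1)$ term depend only on the channel. If the law is a product, the $N_j$ are independent.

*Proof:* Fix block $j$ and write $\ell=\ell_j$. Sums over $i$ run through this block. Let $w_i$ be the conditional law of $Y_i$ given the past, and put

$$d_i=\imath_{x_i}(Y_i)-w_i(\imath_{x_i}),\qquad \nu_i=w_i(\imath_{x_i}^2)-w_i(\imath_{x_i})^2.$$

By Lemma 1, the $d_i$ are uniformly bounded martingale differences.

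For $x\in\mathcal X_P$, let $\overline W_x$ be the average of the $w_i$ with $x_i=x$. Choose the other rows arbitrarily in their sets. The random matrix $\overline W$ lies in $\mathcal W$ by convexity. Call the block *tight* if

$$I(P,\overline W)\le C+n^{-1/20}.$$

By compactness, in a tight block $\overline W$ is within a uniform $o(1)$ of some $W\in\mathcal W^*$. The numbers $w_i(\imath_{x_i})-C$ are nonnegative and bounded. Their average is $\sum_xP_j(x)\overline W_x(\imath_x)-C=o(1)$. Hence the average of $w_i(\imath_{x_i})^2$ is $C^2+o(1)$, and Lemma 1 gives $\ell^{-1}\sum_i\nu_i=U(P,W)+o(1)$. So there is a deterministic $\eta_n\to0$ such that every tight block satisfies

$$\ell(\underline\sigma^2-\eta_n)\le\sum_i\nu_i\le\ell(\overline\sigma^2+\eta_n).\tag{11}$$

We now enforce these variance bounds in every block. Let $\chi_i$ indicate that the sum of the $\nu$'s in the block, up to and including $\nu_i$, is at most $\ell(\overline\sigma^2+\eta_n)$. This indicator is determined by $Y^{i-1}$. With independent standard normal variables $\Gamma_j$, set

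$$T=\sum_i\chi_i\nu_i,\qquad N_j=\sum_i\chi_id_i+\Gamma_j\sqrt{\big(\ell(\underline\sigma^2-\eta_n)-T\big)^+}.$$

Let $\mathcal G_j$ be generated by the outputs and the normal variables through block $j$. Then $N_j$ has conditional mean zero. Its conditional variance is the conditional mean of $\max\{T,\ell(\underline\sigma^2-\eta_n)\}$, which lies in the required interval.

Integrating $\Gamma_j$ first and then using Hoeffding's lemma gives (9), and hence the third-moment bound. For a product law, $\chi_i$ and $T$ are deterministic, so the $N_j$ are independent.

It remains to prove (10). Take $K$ large enough that $P_j\le(1+K/\ell)P$. Applying (6) to the joint type, with $r/(1+K/\ell)$, gives

$$J_j\ge\sum_i\imath_{x_i}(Y_i)-K\ge\ell C+\sum_id_i-K.$$

In a tight block, (11) gives $N_j=\sum_id_i$, so (10) holds.

For the other blocks, use Azuma's inequality and (9). Except with probability $O(e^{-c\ell^{1/3}})$, for a constant $c>0$, the joint type is within $O(\ell^{-1/3})$ of $P\times\overline W$, and $N_j\le\ell^{2/3}$. Mutual information has modulus of continuity $O(\delta\log(1/\delta))$, and $\ell^{-1/3}\le n^{-1/9}$. If the block is not tight, we therefore have

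$$J_j\ge\ell\big(C+n^{-1/20}-O(n^{-1/9}\log n)\big)\ge\ell C+\ell^{2/3}\ge\ell C+N_j.$$

A union bound over the blocks completes the proof. ∎

### 2. Words that can be distinguished in pairs

By (A3), fix $R$ with $C<R<C_0(P)$.

**Lemma 4.** There is $\gamma>0$ such that, for large $n$ and every $j$, there are $\lceil e^{R\ell_j}\rceil$ words $z_j(1),z_j(2),\dots$ of length $\ell_j$ and type $P_j$, any two of which are separated in at least $\gamma\ell_j$ positions.

*Proof:* Choose $R_1<C_0(P)$ and $\beta\in(0,1)$ with $(1-\beta)^2R_1>R$. Take a separated set from Definition 4, with $\eta$ small and $k$ large.

Keep a largest subset whose words have the same type and the same positions and values of letters outside $\mathcal X_P$. The loss in rate tends to zero as $\eta\downarrow0$ and $k\to\infty$. Replace those common letters by a fixed letter of $\mathcal X_P$; this preserves separation. We obtain a separated set $\mathcal S\subset\mathcal X_P^k$ of a single type $P'$, with

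$$|\mathcal S|\ge e^{kR_1},\qquad(1-\beta)P'(x)<P(x)\quad(x\in\mathcal X_P).$$

Let $s=\lfloor(1-\beta)\ell_j/k\rfloor$. Gilbert's greedy argument gives a code in $\mathcal S^s$ with at least $|\mathcal S|^{(1-\beta)s}$ words and a fixed positive relative distance. For large $n$, its size is at least $\lceil e^{R\ell_j}\rceil$. Each word contains $x$ exactly $skP'(x)\le\ell_jP_j(x)$ times. Append a common suffix to reach length $\ell_j$ and type $P_j$. ∎

For separated letters, a separating hyperplane gives functions $f_{x,x'}=-f_{x',x}$ on $\mathcal Y$ with $w(f_{x,x'})\ge1$ for all $w\in\mathcal W_x$. Put $f_{x,x'}=0$ for other pairs. Say that a word $z$ *beats* $z'$ on the output $y$ if

$$\sum_if_{z_i,z'_i}(y_i)>0.$$

Two words cannot beat each other. Suppose they have length $\ell$ and are separated in at least $\gamma\ell$ positions. Under any law admissible for $z$, the conditional means in this sum total at least $\gamma\ell$. Azuma's inequality gives a constant $c'>0$ with

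$$\Pr(z\text{ does not beat }z')\le e^{-c'\ell}.\tag{12}$$

### 3. The code

Fix $t$. A message is a tuple $m=(m_1,\dots,m_B)$ with $1\le m_j\le M_j$. We fill the blocks starting from the last.

Let $j_0$ be the largest index with $\prod_{j\ge j_0}\lceil e^{R\ell_j}\rceil\ge e^{nC+t\sqrt n}$. It exists because $R>C$. Put $M_j=\lceil e^{R\ell_j}\rceil$ for $j>j_0$ and $M_j=1$ for $j<j_0$. Let $M_{j_0}$ be the least integer for which $M=\prod_jM_j\ge e^{nC+t\sqrt n}$. Then

$$\log M\le nC+t\sqrt n+\log2.$$

Write $m_{>j}=(m_{j+1},\dots,m_B)$. For every $j$ and $m_{>j}$, draw an independent uniform permutation $\pi_{j,m_{>j}}$ of the positions of block $j$. In block $j$, the encoder sends

$$\pi_{j,m_{>j}}\,z_j(m_j).$$

Thus $m_j$ scrambles all blocks before block $j$, and is then sent in block $j$ by a separated code.

Put $\Lambda=B|\mathcal X|(|\mathcal Y|+1)\log(n+1)=o(\sqrt n)$. For fixed $m$, the blocks of the codeword are independent and uniform on their type classes. For a fixed output, a joint type of mutual information $I$ has probability at most $(\ell_i+1)^{|\mathcal X|}e^{-\ell_iI}$ in block $i$. There are at most $(\ell_i+1)^{|\mathcal X||\mathcal Y|}$ joint types [19]. Hence, for every fixed $y^n$ and $j\le B+1$,

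$$E\exp\Big(\sum_{i<j}J_i\Big)\le e^\Lambda.\tag{13}$$

Given $m_{>j}$ and the outputs before block $j$, let the list $\mathcal L_j$ consist of those $m_j$ for which some $m_1,\dots,m_{j-1}$ give

$$\sum_{i<j}J_i\ge\log(M_1\cdots M_j)+\Lambda.\tag{14}$$

By (13), Markov's inequality and a union bound, each value of $m_j$ is listed with probability at most $1/M_j$. Different values involve disjoint families of permutations, so these events are independent. Therefore

$$\Pr(|\mathcal L_j|\ge n)\le\binom{M_j}{n}M_j^{-n}\le\frac1{n!}.$$

There are only $e^{O(n)}$ triples $(j,m_{>j},y^n)$. We may thus fix the permutations so that **every list has fewer than $n$ members, for every output**. The code is now deterministic.

The decoder works through $j=B,B-1,\dots,j_0$. Using its decisions for $m_{>j}$, it forms $\mathcal L_j$. It selects the member whose word beats the words of all other members in block $j$. If there is none, it outputs an arbitrary message.

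### 4. The error probability

Fix any message and any admissible law, and form the lists with the true $m_{>j}$. Decoding succeeds if, for every $j\ge j_0$, the true $m_j$ is listed and beats the other members.

The list $\mathcal L_j$ is determined before block $j$ begins. Given the earlier outputs, the law of block $j$ is still admissible. All listed words share one permutation, so they remain separated in $\gamma\ell_j$ positions. By (12), the probability that a true word fails some comparison is at most $Bne^{-c'n^{1/3}}=o(1)$.

It remains to bound the probability that the true message violates (14). Put $n_j=\ell_j+\dots+\ell_B$ and $\kappa=(R-C)/2$. The choice of block lengths gives $R\ell_j\le\kappa n_j+2Rn^{1/3}$ for all $j$. Thus, for $j\ge j_0$,

$$\begin{aligned}\log(M_1\cdots M_j)&\le nC+t\sqrt n+\log2-R(n_j-\ell_j)\\&\le(n-n_j)C+t\sqrt n-\kappa n_j+O(n^{1/3}).\end{aligned}$$

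If (10) holds and (14) fails for some $j\ge j_0$, then $\sum_{i<j}N_i\le t\sqrt n-\kappa n_j+o(\sqrt n)$. Consequently,

$$\sqrt n\,S_B\le t\sqrt n+o(\sqrt n)+\max_j\Big(\sum_{i\ge j}N_i-\kappa n_j\Big).$$

Take $\theta=\kappa/K$ in (9). For each $j$, we get $E\exp\{\theta(\sum_{i\ge j}N_i-\kappa n_j)\}\le1$. The maximum therefore exceeds $n^{1/3}$ with probability at most $Be^{-\theta n^{1/3}}$. For every fixed $t'>t$, we conclude that

$$\Pr(\text{error})\le\Pr(S_B\le t')+o(1),\tag{15}$$

uniformly over messages and admissible laws.

*Theorem 1.* Choose a worst message and law for each $n$. Apply Lemma 2(1) to (15), and let $t'\downarrow t$. The upper limit of the error is at most $F_{\underline\sigma,\overline\sigma}(t)$.

*Keyed codes.* Draw the codewords independently and uniformly from $\mathcal T$. Decode to the unique message with $\sum_jJ_j\ge\log M+\Lambda+\log n$. The unsent words are independent of the output, so by (13) one of them passes with probability at most $1/n$. Lemma 3 then gives (15) again. This argument does not use (A3).

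*Theorem 2.* Take $t<t'<\min_\sigma\sigma\Phi^{-1}(\epsilon)$, and choose a worst message and product law for each $n$. The $N_j$ are independent. Every subsequence has a further subsequence on which $\operatorname{Var}S_B\to\sigma^2$ for some $\sigma\in[\underline\sigma,\overline\sigma]$.

Along it, $S_B$ converges in law to $N(0,\sigma^2)$, by Lyapunov's theorem or, if $\sigma=0$, by Chebyshev's inequality. The right side of (15) then has a limit below $\epsilon$. Hence the error is at most $\epsilon$ for all large $n$. This proves the lower bound in (5) for $M_{\rm av}$, and so for $M_{\rm cp}$. ∎

## Appendix D. Proof of the Converses in Theorems 1 and 2

Only (A1) and (A2) are used here. Fix $t<t'<t''$. Let $b=\overline\sigma$, and let $a\in[\underline\sigma,\overline\sigma]$ be positive. Cut the $n$ positions into $B=\lfloor n^{1/4}\rfloor$ blocks whose lengths $\ell_j$ differ by at most one.

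For each input word $x^n$, we construct an admissible law $\mu_{x^n}$ that does not depend on the code. Now let $P_j$ denote the type of the $j$th block of $x^n$. In block $j$, the law applies a matrix $W^{(j)}$ memorylessly. With it we choose a reference distribution $Q^{(j)}$, and put

$$L_j=\sum_{i\in\text{block }j}\log\frac{W^{(j)}(Y_i|x_i)}{Q^{(j)}(Y_i)}.$$

Let $N_j$ be $L_j$ minus its conditional mean given the earlier blocks. Define $S_j$ as in Lemma 2.

*Case I: $\underline I(P_j)<C-n^{-1/8}$ for some $j$.* In every block, use a fixed minimizer $W^{(j)}$ of $I(P_j,\cdot)$, and set $Q^{(j)}=P_jW^{(j)}$. The sum $\sum_jL_j$ has mean

$$\sum_j\ell_j\underline I(P_j)\le nC-\tfrac12n^{5/8}.$$

Its variance is $\sum_j\ell_jU(P_j,W^{(j)})\le4|\mathcal Y|n$, since $p\log^2p\le1$ on $[0,1]$. By Chebyshev's inequality, $\sum_jL_j\le nC+t'\sqrt n$ with probability $1-o(1)$.

*Case II: $\underline I(P_j)\ge C-n^{-1/8}$ for all $j$.* By compactness and the uniqueness of $P$, all $P_j$ are within a uniform $o(1)$ of $P$. Use the matrices from (7):

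$$W^{(j)}=\begin{cases}W^b,&S_{j-1}\ge t,\\W^a,&S_{j-1}<t,\end{cases}\qquad Q^{(j)}=PW^{(j)}.$$

By (7), the summands of $L_j$ are bounded and have conditional means at most $C$. Thus $\sum_jL_j\le nC+\sqrt n\,S_B$. Given the past, these summands are independent, so $E[|N_j|^3\mid\mathcal G_{j-1}]=O(\ell_j^{3/2})$. The conditional variance of $N_j$ is $\ell_j(b^2+o(1))$ or $\ell_j(a^2+o(1))$, according to the matrix used. Lemma 2(2) therefore applies to any sequence of such words.

Together, the two cases give

$$p_n:=\min_{x^n}\mu_{x^n}\Big(\sum_jL_j\le nC+t'\sqrt n\Big)\ge F_{a,b}(t)-o(1).\tag{16}$$

In each block, $Q^{(j)}$ comes from a fixed list of at most $(n+1)^{|\mathcal X|}+2$ distributions. Each sequence of choices from these lists defines a product law on $\mathcal Y^n$. Let $\mathsf Q$ be the uniform mixture of these laws. Whenever $\mu_{x^n}(y^n)>0$,

$$\mu_{x^n}(y^n)\le\exp\Big(\sum_jL_j+\Lambda'\Big)\mathsf Q(y^n),\qquad\Lambda'=O(n^{1/4}\log n).$$

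Consider any code, with decoding sets $D_1,\dots,D_M$. As in the information-spectrum converse [4], split each $D_m$ according to the event in (16). The sets are disjoint, so

$$\frac1M\sum_m\mu_{\varphi(m)}(D_m)\le1-p_n+\frac{e^{nC+t'\sqrt n+\Lambda'}}M.\tag{17}$$

If $\log M\ge nC+t''\sqrt n$, the last term vanishes. The average error, and hence the maximum error, is then at least $F_{a,b}(t)-o(1)$. Letting $a\to\underline\sigma$ and $t\uparrow t''$ proves the lower bound in (3).

The laws $\mu_{x^n}$ do not depend on the code, so (17) can also be averaged over a key. Inverting (3) gives (4), and Theorem 1 is proved.

For Theorem 2, repeat the construction with a single block, using a fixed $W^\sigma$ in Case II. Each $\mu_{x^n}$ now applies one matrix throughout, so it is allowed in the compound model. Case I is handled as before. In Case II, $N_1/\sqrt n$ converges in law to $N(0,\sigma^2)$ along every sequence of such words.

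Thus $\liminf_np_n>\epsilon$ whenever $t'>\sigma\Phi^{-1}(\epsilon)$. By (17),

$$\log M_{\rm cp}(n,\epsilon)\le nC+\sqrt n\,\sigma\Phi^{-1}(\epsilon)+o(\sqrt n)$$

for every $\sigma\in[\underline\sigma,\overline\sigma]$. Since $M_{\rm av}\le M_{\rm cp}$, Theorem 2 follows. ∎
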